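\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ph}{\widehat{\mathbb{P}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Optimal Robust $Q$-learning on Continuous State Spaces\\ under Wasserstein Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observed transitions are needed to solve a Markov decision problem on $[0,1]^d$ whose ambiguity set is a Wasserstein ball of radius $\eps\ge0$ around an unknown kernel. The kernel is only assumed to be $L$-Lipschitz in the Wasserstein distance, and the discount factor $\alpha$ is arbitrary. We introduce a multilevel $Q$-learning algorithm that is model-free and runs on a single exploring trajectory, and we prove matching lower bounds. The minimax rate has a phase transition at $\alpha L^{d/(d+2)}=1$, rather than at the customary threshold $\alpha L=1$. Away from this critical value, the rate is identified up to constants, jointly in the sample size and the radius. This includes the non-robust case. We also show that robustness makes learning exponentially easier: the sample complexity is exponential in the horizon $1/(1-\alpha)$ for $\eps=0$ and polynomial for every $\eps>0$. For the $1$-Wasserstein distance, we identify the polynomial up to a logarithmic factor.
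\end{abstract}

\section{Introduction}
Robust $Q$-learning uses observed transitions to find a policy that performs well under every transition law close to the one that generated the data. Neufeld and Sester \cite{NS} proposed such an algorithm for Wasserstein balls and proved its convergence when the state space is finite and the reference kernel is known. The Wasserstein distance is most useful, however, on \emph{continuous} state spaces, where a small error in the dynamics can make two transition laws mutually singular. In applications, moreover, the reference kernel is accessible only through data. It is therefore a basic question how much data such a problem requires, and how the answer depends on the radius of the ball.

For finite state spaces there is a large literature on the sample complexity of robust reinforcement learning, see, e.g., \cite{JL}, \cite{Shi}, and \cite{XPK}. For continuous state spaces, \cite{Ram} and \cite{WMSBZ} give statistical guarantees when the system equation is known and only the law of the noise is learned. The works \cite{HKSY} and \cite{LSZ} develop methods based on function approximation, and \cite{LNP} analyzes robust $Q$-learning for mean-field control. To our knowledge, no minimax rate is available for an unknown kernel on a continuous state space under Wasserstein uncertainty.

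The natural regularity assumption in this setting is that the kernel is $L$-Lipschitz in the Wasserstein distance. It covers all systems $X_{t+1}=F(X_t,a_t,\text{noise})$ with $F$ Lipschitz in the state, including deterministic ones. It is usually paired with the condition $\alpha L<1$, which makes the value function Lipschitz, compare \cite{Hin}, \cite{KSY}, \cite{NS}, and \cite{NS2}. For discount factors close to one, this condition excludes even mildly unstable dynamics. Without it the value function is only H\"older continuous (\cite{BCD}, \cite{MMR}), and the episodic analogue is known to suffer from an exponential dependence on the horizon (\cite{MMPR}). The rate $n^{-1/(d+2)}$ for non-robust $Q$-learning from $n$ samples (\cite{SX}, \cite{ZL}) was obtained under the different assumption of a Lipschitz transition \emph{density}.

In this paper we find the minimax rate without any relation between $\alpha$ and $L$. For $L>1$, put
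\begin{equation}\label{eq:exponents}
\beta:=\frac{\log(1/\alpha)}{\log L},\qquad \theta:=\frac{d}{d+2},\qquad \bar\nu_n:=\Big(\frac{\log n}{n}\Big)^{1/d}.
\end{equation}
We show that the smallest achievable error, for the optimal robust $Q$-value function as well as for the value of a learned policy, is of the order
\begin{equation}\label{eq:rate}
\rho_n(\eps):=
\begin{cases}
(\log n/n)^{1/(d+2)} & \text{if } \alpha L^{\theta}\le 1,\\[2pt]
\eps^{\beta-\theta}\,(\log n/n)^{1/(d+2)} & \text{if } \alpha L^{\theta}>1 \text{ and } \eps\ge\bar\nu_n,\\[2pt]
(\log n/n)^{\beta/d} & \text{if } \alpha L^{\theta}>1 \text{ and } \eps<\bar\nu_n.
\end{cases}
\end{equation}
A logarithmic gap remains only at $\alpha L^\theta=1$. Thus the classical rate survives well beyond $\alpha L=1$. Past the true threshold, the non-robust exponent $\beta/d$ tends to zero as $\alpha\to1$, whereas any positive radius restores the exponent $1/(d+2)$. We believe that \eqref{eq:rate} is new even for $\eps=0$.

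We then track the horizon $H:=1/(1-\alpha)$. Accuracy $\eta$ requires $(1/\eta)^{\Omega(dH)}$ samples when $\eps=0$. For a $1$-Wasserstein ball whose radius is small, but not exponentially small in $H$, the necessary and sufficient number of samples is
\[
\eps^{-d}\Big(\frac{H\min\{H,1/\eps\}}{\eta}\Big)^{d+2}
\]
up to a logarithmic factor. In finite models, total variation uncertainty is known to save at most one factor $H$ (\cite{Shi}). Here the saving is exponential.

The usual analysis of a single grid with mesh $h$ balances a bias $h^\beta$ against a noise $(nh^d)^{-1/2}$, and for $\beta<1$ this does not give \eqref{eq:rate}. Our algorithm instead splits the value function into increments of its $\lambda c$-transforms, which are the objects that appear in the dual of the Wasserstein problem in \cite{NS}. The increments for small $\lambda$ are large but flat, and they are averaged over large cells. Those for large $\lambda$ are steep but small, and they are averaged over small cells. This kind of telescoping is the principle of multilevel Monte Carlo (\cite{Gil}, \cite{Hei}), and level-dependent bandwidths also occur in the estimation of conditional distributions (\cite{TY}). We further borrow the use of phases with fresh samples from \cite{KS} and the idea of bounding the dual variable from \cite{LR}.

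Section~\ref{sec:setting} describes the setting. Section~\ref{sec:algorithm} contains the algorithm and the main results. Section~\ref{sec:examples} presents the examples behind the lower bounds. Auxiliary results and proofs are collected in Appendix~\ref{sec:aux} and Appendix~\ref{sec:proofs}.

\section{Setting and Preliminaries}\label{sec:setting}

\subsection{Setting}
The state space is $\X:=[0,1]^d$ with the Euclidean norm $\|\cdot\|$, and the action space $A$ is finite. We fix $\alpha\in(0,1)$, $q\in[1,\infty)$, and $L>1$, and we write $H:=1/(1-\alpha)$. The $q$-Wasserstein distance on the set $\mathcal M_1(\X)$ of probability measures is denoted by $W_q$. A \emph{model} consists of a reward $r:\X\times A\to[0,1]$ and a reference kernel $\Ph:\X\times A\to\mathcal M_1(\X)$ with the following property.

\begin{asm}\label{asm:lip}
For all $x,x'\in\X$ and $a\in A$,
\[
|r(x,a)-r(x',a)|\le\|x-x'\|,\qquad W_q\big(\Ph(x,a),\Ph(x',a)\big)\le L\|x-x'\|.
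\]
\end{asm}

The learner knows $r$ but not $\Ph$. She observes transitions $(X_t,A_t,Y_t)$, $t=1,\dots,n$, adapted to a filtration $(\mathcal F_t)$, where $Y_t$ has law $\Ph(X_t,A_t)$ conditionally on $\mathcal F_{t-1}$, $X_t$, and $A_t$. A single trajectory corresponds to $X_{t+1}=Y_t$. With a \emph{simulator}, she may instead choose each $(X_t,A_t)$ freely on the basis of the past. Our algorithm needs only the following quantitative form of the requirement that every state-action pair is visited infinitely often.

\begin{asm}\label{asm:cover}
There are $m\in\N$ and $\mu\in(0,1]$ such that, for all $t\ge0$, $a\in A$, and Borel sets $B\subseteq\X$,
\[
\Pr(X_{t+m}\in B,\ A_{t+m}=a\mid\mathcal F_t)\ge\mu\operatorname{Leb}(B).
\]
\end{asm}

\subsection{Specification of the Ambiguity Sets}
For a radius $\eps\in[0,1]$, the ambiguity set at $(x,a)$ is
\[
\mathcal P(x,a):=\{\PP\in\mathcal M_1(\X): W_q(\PP,\Ph(x,a))\le\eps\}.
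\]
The choice $\eps=0$ gives the non-robust problem. The robust value of a Borel policy $\pi:\X\to A$ and the optimal robust value are
\[
V^\pi(x):=\inf\E\Big[\sum_{t\ge0}\alpha^t r(Z_t,\pi(Z_t))\Big],\qquad V:=\sup_\pi V^\pi .
\]
Here $Z_0=x$, and the infimum is over all sequences of Borel transition kernels $\PP_t(z)\in\mathcal P(z,\pi(z))$ for the process $(Z_t)$.

\subsection{Definition of Operators}
For $f\in C(\X)$ and $\PP\in\mathcal M_1(\X)$, define
\[
\sigma(\PP,f):=\inf_{W_q(\PP',\PP)\le\eps}\E_{\PP'}[f],\qquad
\B f(x,a):=r(x,a)+\alpha\,\sigma(\Ph(x,a),f),\qquad \T f:=\max_{a\in A}\B f(\cdot,a).
\]
The operators $\B$ and $\T$ are monotone and $\alpha$-Lipschitz in the supremum norm. We use the dynamic programming principle of \cite[Theorem 2.7 and Proposition 3.1]{NSS}, which is classical for $\eps=0$: the function $V$ is the unique fixed point of $\T$ in $C(\X)$, and the infimum in $\sigma(\Ph(x,a),V)$ is attained by a Borel kernel. The optimal robust $Q$-value function is $Q^*:=\B V$. Telescoping along the process, under an arbitrary admissible kernel and under the minimizing one respectively, gives
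\begin{equation}\label{eq:policy}
\|V-V^\pi\|_\infty\le H\sup_x\big(V(x)-Q^*(x,\pi(x))\big),\qquad V^\pi(x)\le Q^*(x,\pi(x)).
\end{equation}

We say that $f$ \emph{has modulus} $\omega$ if $|f(x)-f(x')|\le\omega(\|x-x'\|)$ for all $x,x'$. Throughout,
\begin{equation}\label{eq:omega}
S:=\frac{1}{1-\alpha+\alpha(\eps/\sqrt d)^q},\qquad
\omega(s):=\min\Big\{S,\ \sum_{j\ge0}\alpha^j\min\{1,L^js\}\Big\}.
\end{equation}
The function $\omega$ is continuous, concave, and nondecreasing, with $\omega(0)=0$ and $\omega(1)=S\ge1$. Since $L>1$, the ratio $\omega(s)/s$ is strictly decreasing. The next result is a robust version of the known H\"older estimate for value functions.

\begin{prop}\label{prop:modulus}
The function $V$ has modulus $\omega$. Moreover, for $s\in[0,1]$,
\[
\omega(s)\le\frac{s^{b}}{1-\alpha L^{b}}\ \text{ if } 0<b<\min\{\beta,1\},\qquad
\omega(s)\le\Big(H+\frac{\alpha L}{\alpha L-1}\Big)s^\beta\ \text{ if }\beta<1 .
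\]
\end{prop}

\section{The Multilevel Robust $Q$-learning Algorithm}\label{sec:algorithm}
For a bounded function $f$ and $\lambda\ge0$, we write
\[
f_\lambda(x):=\inf_{y\in\X}\big\{f(y)+\lambda\|x-y\|^q\big\}.
\]
This is the function $-(-f)^{\lambda c}$ of \cite{NS}. For continuous $f$, it increases from the constant $f_0=\min f$ to $f$ as $\lambda\to\infty$. The worst-case expectation $\sigma(\PP,f)$ is determined by the numbers $\E_\PP[f_\lambda]$, see Proposition~\ref{prop:dual}. We estimate them on the following family of grids.

\begin{defn}[Levels]\label{def:levels}
Given a resolution $\nu\in(0,1]$, let $s_k:=2^{-k}$ and let $K$ be the largest $k\ge0$ with $s_k\ge\max\{\eps/2,\nu\}$. For $k=0,\dots,K$, set
\[
p_k:=(\nu/s_k)^\theta,\qquad \lambda_k:=\omega(s_k)/s_k^q,\qquad \lambda_{-1}:=0 .
\]
Let $h_k$ be the smallest integer power of two with $h_k\ge s_kp_k$, so that $\nu\le h_k\le1$. Partition $\X$ into cubes of side $h_k$, and let $C_k(x)$ be the cube that contains $x$. With $J:=\lceil1/p_K\rceil$, put
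\[
\Lambda:=\{\lambda_0,\dots,\lambda_K\}\cup\{j\lambda_K/J: j=1,\dots,J\},\qquad \Lambda_k:=\Lambda\cap(\lambda_{k-1},\lambda_k].
\]
Finally, define
\begin{equation}\label{eq:Delta}
\Delta(\nu):=\sum_{k=0}^K\omega(s_k)\,(\nu/s_k)^\theta .
\end{equation}
\end{defn}

For a sample size $n$ and a confidence parameter $\delta\in(0,1)$, let
\begin{equation}\label{eq:parameters}
\ell:=4\log\frac{6n^4|A|}{\delta},\qquad \nu_i:=\Big(\frac{3mH\ell}{\mu\, n\,\alpha^{i}}\Big)^{1/d},\quad i\ge0 .
\end{equation}
We suppose that $\nu_0\le1$ and let $I$ be the largest $i$ with $\nu_i\le1$. The method is given in Algorithm~\ref{alg}. It reads each transition once and never estimates the kernel.

\begin{algorithm}[t]
\caption{Multilevel Robust $Q$-learning}\label{alg}
\textbf{Input} Reward $r$; parameters $\alpha,\eps,q,L,m,\mu,n,\delta$; a stream of transitions.
\begin{algorithmic}[1]
\State Initialize $f\gets0$;
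\For{$i=I,I-1,\dots,0$}
\State Build the levels of Definition~\ref{def:levels} with resolution $\nu_i$;
\State Set all entries $E(\lambda,C,a)$ and all counters $\operatorname{visits}_k(C,a)$ to $0$;
\For{each of the next $m\lceil2\ell/(\mu\nu_i^d)\rceil$ transitions $(X_t,A_t,Y_t)$, and $k=0,\dots,K$}
\State Set $C\gets C_k(X_t)$ and increase $\operatorname{visits}_k(C,A_t)$ by one;
\State For all $\lambda\in\Lambda_k$, update
\[
E(\lambda,C,A_t)\gets E(\lambda,C,A_t)+\frac{f_\lambda(Y_t)-f_{\lambda_{k-1}}(Y_t)-E(\lambda,C,A_t)}{\operatorname{visits}_k(C,A_t)};
\]
\EndFor
\State Define
\[
Q_i(x,a):=r(x,a)+\alpha\max_{k\le K,\ \lambda\in\Lambda_k}\Big\{\min f+\sum_{j=0}^{k-1}E(\lambda_j,C_j(x),a)+E(\lambda,C_k(x),a)-\lambda\eps^q\Big\};
\]
\State Set $f\gets\inf_{y\in\X}\big\{\max_{a}Q_i(y,a)+\omega(\|\cdot-y\|)\big\}$;\label{line:project}
\EndFor
\end{algorithmic}
\textbf{Output} The function $\widehat Q:=Q_0$ and a Borel policy $\widehat\pi(x)\in\operatorname{argmax}_a\widehat Q(x,a)$.
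\end{algorithm}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{asm:lip} and~\ref{asm:cover} hold, let $\eps\in[0,1]$, and put $C_0:=4qL\sqrt d+2^q+4$. Algorithm~\ref{alg} uses at most $n$ transitions, and with probability at least $1-\delta$,
\[
\|\widehat Q-Q^*\|_\infty\le2C_0H\Delta(\nu_0),\qquad \|V-V^{\widehat\pi}\|_\infty\le4C_0H^2\Delta(\nu_0).
\]
\end{thm}

Our main result shows that the resulting rate is optimal, even among learners with a simulator. Call an accuracy $\eta$ \emph{achievable with $n$ samples} if some procedure, possibly adaptive and randomized, makes $n$ simulator queries and returns $\widehat Q$ with $\Pr(\|\widehat Q-Q^*\|_\infty\le\eta)\ge3/4$ in every model satisfying Assumption~\ref{asm:lip}. Let $R_n(\eps)$ be the infimum of these accuracies. Define $R_n^{\mathrm{pol}}(\eps)$ in the same way for procedures that return a policy $\widehat\pi$, with error $\|V-V^{\widehat\pi}\|_\infty$.

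\begin{thm}\label{thm:minimax}
Let $|A|\ge4$ and $\eps_0:=(L-1)/(256L)$. There are $c,C,n_0>0$, depending only on $d,|A|,q,L$, and $\alpha$, such that the following holds for all $n\ge n_0$ and all $\eps\in[0,\eps_0]$, with $\rho_n$ as in \eqref{eq:rate}.
\begin{itemize}
\item[(i)] If $\alpha L^{d/(d+2)}\ne1$, then
\[
c\,\rho_n(\eps)\le R_n(\eps)\le C\rho_n(\eps),\qquad c\,\rho_n(\eps)\le R^{\mathrm{pol}}_n(\eps)\le C\rho_n(\eps).
\]
\item[(ii)] If $\alpha L^{d/(d+2)}=1$, the same holds with an additional factor $\log(2/\max\{\eps,\bar\nu_n\})$ in the upper bounds.
\end{itemize}
Algorithm~\ref{alg} attains the upper bounds on any data satisfying Assumption~\ref{asm:cover}, with $C$ and $n_0$ then also depending on $m$ and $\mu$.
\end{thm}

\begin{rem}
In the models used for the lower bound, a single trajectory with uniformly random actions satisfies Assumption~\ref{asm:cover} with $m=2$ and $\mu=|A|^{-2}$, see Example~\ref{exa:signs}. Hence Theorem~\ref{thm:minimax} also gives the minimax rate for learning from one such trajectory.
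\end{rem}

The constants in Theorem~\ref{thm:minimax} depend on $\alpha$. The next result makes the role of the horizon explicit. Let $N_\eps(\eta)$ be the smallest $n$ for which $\eta$ is achievable, and let $S_*:=\min\{H,\eps^{-q}\}$.

\begin{thm}\label{thm:horizon}
Let $|A|\ge4$. There are $c,C>0$, depending only on $d,|A|,q$, and $L$, such that the following holds for $H\ge C$ and $0<\eta\le c$.
\begin{itemize}
\item[(i)] For every $\eps\in(0,1]$,
\[
N_\eps(\eta)\le C\,\eps^{-d}\Big(\frac{HS_*}{\eta}\Big)^{d+2}\log\frac{2H}{\eps\eta}.
\]
\item[(ii)] If $q=1$ and $e^{-H}\le\eps\le c$, then
\[
N_\eps(\eta)\ge c\,\eps^{-d}\Big(\frac{HS_*}{\eta}\Big)^{d+2}.
\]
\item[(iii)] In the non-robust case, $N_0(\eta)\ge(c/\eta)^{d(H-1)\log L}$.
\end{itemize}
\end{thm}

\begin{rem}
Part (i) is attained by a one-level variant of Algorithm~\ref{alg} that reuses its samples. Since $\Delta(\nu)\le10S(\nu/\eps)^\theta$ for $\eps>0$, Algorithm~\ref{alg} itself needs at most one further factor $H$, up to logarithms. We do not know whether the dependence on $H$ in (i) is sharp for $q>1$. All our bounds count samples, and the infima over $\X$ are assumed to be computed exactly.
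\end{rem}

Finally, the loss caused by robustness can be bounded for every discount factor. The corresponding bounds in \cite{NS} and \cite{NS2} require that $\alpha$ times the Lipschitz constant of the true kernel is smaller than one.

\begin{prop}\label{prop:price}
Let Assumption~\ref{asm:lip} hold, let $\PP^{\mathrm{true}}(x,a)\in\mathcal P(x,a)$ be any Borel kernel, and let $V^{\mathrm{true}}$ be its non-robust optimal value. Then $0\le V^{\mathrm{true}}-V\le\alpha H\omega(2\eps)$.
\end{prop}

\section{Examples}\label{sec:examples}
We describe three families of models that show where the difficulty of the problem lies. Their properties are verified in the appendix. Throughout this section, $u:=x_1$ is the first coordinate of $x\in\X$, $\mathbf e:=(1,0,\dots,0)$, and
\[
\kappa:=\frac{16L}{L-1},\qquad z_j:=\frac{L^{-j}}{16},\qquad \Gamma:=\frac1{16(1-\alpha+16\alpha\eps)} .
\]
We assume $\eps\le\eps_0=z_0/\kappa$, and we call $j\ge0$ \emph{admissible} if $z_j\ge\kappa\eps$. For a cube with side $h$ and center $x^i$, the associated bump is $\psi_i(x):=(1-2\|x-x^i\|_\infty/h)^+$.

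\begin{exa}[An Unstable Equilibrium]\label{exa:amplifier}
There is one action, with reward and kernel
\[
r_0(x):=\min\{u,1/16\},\qquad \PP_0(x):=\delta_{F(u)\mathbf e},\qquad F(u):=\min\{Lu+\eps,\,1/16\}.
\]
Let $U$ be the robust value function. The adversary can hold the state at the origin forever. From a distance $z_j\ge\kappa\eps$, however, the state escapes within about $j$ steps. For a fixed admissible $j$ and $w\in[0,1]$, define
\[
\mathbb D_w:=(1-w)\,\delta_0+w\operatorname{Unif}([0,z_j]\mathbf e),\qquad G(w):=\sigma(\mathbb D_w,U).
\]
The laws $\mathbb D_w$ live on a segment of length $z_j$, yet the slope of $G$ on $[1/4,1]$ is at least $\Gamma\alpha^j/8$, see Lemma~\ref{lem:amplifier}.
\end{exa}

\begin{exa}[Hidden Signs]\label{exa:signs}
Fix an admissible $j$ and $0<h\le\min\{1/4,2z_j\}$, and put $p:=h/(8z_j)\le1/4$. Place $M\ge(8h)^{-d}$ cubes of side $h$ with disjoint interiors in $[3/4,1]^d$. For $v\in\{-1,1\}^M$, let $\xi_v:=p\sum_iv_i\psi_i$. Three of the actions are called $0,+1,-1$, and
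\[
r(x,0):=\tfrac12+(1-\alpha)r_0(x),\quad \Ph(x,0):=\PP_0(x),\qquad
r(x,\pm1):=\tfrac14+\tfrac u2,\quad \Ph(x,\pm1):=\mathbb D_{1/2\pm\xi_v(x)} .
\]
Every other action has reward $0$ and leads to the uniform law on $\X$. At the center of the $i$-th cube the optimal action is $v_i$, so a good policy has to recover all $M$ signs.
\end{exa}

\begin{exa}[A Trap]\label{exa:trap}
Let $q=1$ and $\eps>0$, and assume that
\[
b:=4L\kappa\eps\le\tfrac1{16},\qquad \gamma_0:=\frac{(1-\alpha)b}{2\alpha\eps}=\frac{2L\kappa(1-\alpha)}{\alpha}\le\tfrac18 .
\]
Let $j$ be the largest admissible index and $S_0:=\alpha G(1/4)$. By Lemma~\ref{lem:amplifier}, for each $y\in[1,2]$ there is a unique $w(y)\in[1/4,1/2]$ with $\alpha G(w(y))=yS_0$.

Consider the triangular wave $Z(u):=1+\operatorname{dist}(u/b,2\mathbb Z)$. Let $Z^-$ agree with $Z$ except on the rising intervals $[2kb,(2k+1)b]$ that are contained in $[1/2,1]$, where
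\[
Z^-(u):=Z(u)-\big(\tfrac14-|u/b-2k-\tfrac12|\big)^+ .
\]
Both functions take values in $[1,2]$. Let $\chi(u)$ and $\widetilde\chi(u)$ be the truncations to $[0,1]$ of $4u-1/2$ and $8u-3$, respectively. Put $\gamma(x):=\gamma_0\widetilde\chi(u)Z(u)$, and let $x^+$ be the projection of $x+2\eps\mathbf e$ onto $\X$. There are two actions,
\begin{align*}
r(x,\mathrm{exit})&:=(1-\chi(u))\,r_0(x), &
\Ph(x,\mathrm{exit})&:=(1-\chi(u))\,\PP_0(x)+\chi(u)\,\mathbb D_{w(Z^-(u))},\\
r(x,\mathrm{stay})&:=0, &
\Ph(x,\mathrm{stay})&:=\big(\tfrac12-\gamma(x)\big)\delta_x+\big(\tfrac12+\gamma(x)\big)\delta_{x^+},
\end{align*}
and all further actions are copies of ``exit''. Under ``stay'', the learner sees an almost fair coin. The adversary can cancel all of its effect except for $\gamma(x)=O(1/H)$, and can thus keep the state at $x$ for a time of order $H$. A small local change of $\gamma$ is therefore hard to detect, but its effect accumulates over the whole horizon.
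\end{exa}

\appendix
\section{Auxiliary Results and Proofs}

\subsection{Auxiliary Results}\label{sec:aux}
We use the following duality, see \cite[Theorem 2.4]{BDT}, \cite{BM}, and \cite{GK}. For $\eps=0$, it follows from monotone convergence.

\begin{prop}\label{prop:dual}
For $f\in C(\X)$ and $\PP\in\mathcal M_1(\X)$, we have $\sigma(\PP,f)=\sup_{\lambda\ge0}\big(\E_\PP[f_\lambda]-\lambda\eps^q\big)$.
\end{prop}

\begin{lem}\label{lem:sigma}
Let $f\in C(\X)$ have a concave nondecreasing modulus $\varpi$. Then
\begin{itemize}
\item[(i)] $|\E_\PP[f]-\E_{\PP'}[f]|\le\varpi(W_q(\PP,\PP'))$, and hence $\sigma(\PP,f)\ge\E_\PP[f]-\varpi(\eps)$;
\item[(ii)] $|\sigma(\PP,f)-\sigma(\PP',f)|\le\varpi(W_q(\PP,\PP'))$;
\item[(iii)] the map $\PP\mapsto\sigma(\PP,f)$ is convex.
\end{itemize}
\end{lem}

\begin{proof}
Let $(Z,Z')$ be an optimal coupling of $\PP$ and $\PP'$. Jensen's inequality gives $\E[\varpi(\|Z-Z'\|)]\le\varpi(W_q(\PP,\PP'))$, which proves (i).

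For (ii), take any law within distance $\eps$ of $\PP$. By gluing, it is the law of a random variable $Y$ on the same space with $\E\|Y-Z\|^q\le\eps^q$. Let $Y'$ be the projection of $Y+Z'-Z$ onto the convex set $\X$. Then $\|Y'-Z'\|\le\|Y-Z\|$ and $\|Y'-Y\|\le\|Z'-Z\|$. Hence
\[
\sigma(\PP',f)\le\E[f(Y')]\le\E[f(Y)]+\varpi(W_q(\PP,\PP')).
\]
Take the infimum and use symmetry. Part (iii) follows from the joint convexity of $W_q^q$.
\end{proof}

\begin{lem}\label{lem:transform}
Let $f$ have the modulus $\omega$ of \eqref{eq:omega}, let $s\in(0,1]$, and put $\bar\lambda:=\omega(s)/s^q$.
\begin{itemize}
\item[(i)] We have $0\le f-f_{\bar\lambda}\le\omega(s)$.
\item[(ii)] For $0\le\lambda\le\bar\lambda$, the function $f_\lambda$ is Lipschitz with constant $q\,\omega(s)/s$.
\item[(iii)] Let $s\ge\eps/2$, and let $\Lambda\subset[0,\bar\lambda]$ be a finite set that contains $j\bar\lambda/J$ for $j=1,\dots,J$. Then, for every $\PP$,
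\[
0\le\sigma(\PP,f)-\max_{\lambda\in\Lambda}\big(\E_\PP[f_\lambda]-\lambda\eps^q\big)\le\frac{2^q\omega(s)}{J}+\omega(s)\mathbf 1_{\{s\ge\eps\}} .
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) We have $0\le f-f_{\bar\lambda}\le\sup_{z\ge0}(\omega(z)-\bar\lambda z^q)$. The expression in the supremum is at most $\omega(s)$ for $z\le s$. It is at most $0$ for $z\ge s$, because $\omega(z)/z^q$ is decreasing.

(ii) Let $y$ be a minimizer in the definition of $f_\lambda(x)$, and put $z:=\|x-y\|$. Comparison with $y=x$ gives $\lambda z^q\le\omega(z)$. If $z\le s$, then $\lambda z^{q-1}\le\bar\lambda s^{q-1}=\omega(s)/s$. If $z>s$, then $\lambda z^{q-1}\le\omega(z)/z\le\omega(s)/s$. Therefore, as $x'\to x$,
\[
f_\lambda(x')-f_\lambda(x)\le\lambda\big((z+\|x'-x\|)^q-z^q\big)\le\big(q\,\omega(s)/s+o(1)\big)\|x'-x\| .
\]
Since $f_\lambda$ is continuous and $\X$ is convex, this bound on the Dini derivatives proves the claim.

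(iii) Put $\Phi(\lambda):=\E_\PP[f_\lambda]-\lambda\eps^q$, so that $\sigma(\PP,f)=\sup\Phi$. Since $f_\lambda$ is nondecreasing in $\lambda$, rounding $\lambda\in[0,\bar\lambda]$ up to $\Lambda$ decreases $\Phi$ by at most $\bar\lambda\eps^q/J\le2^q\omega(s)/J$. For $\lambda>\bar\lambda$, part (i) gives $\Phi(\lambda)\le\Phi(\bar\lambda)+\omega(s)$. This settles the case $s\ge\eps$.

If $s<\eps$, then $\Phi$ is continuous and tends to $-\infty$, so it attains its supremum. Moreover $\bar\lambda\eps^q\ge\omega(\eps)$. For $\lambda>\bar\lambda$, Lemma~\ref{lem:sigma}(i) then gives $\Phi(\lambda)<\E_\PP[f]-\omega(\eps)\le\sigma(\PP,f)$. Hence the supremum is attained in $[0,\bar\lambda]$.
\end{proof}

\begin{lem}\label{lem:amplifier}
In Example~\ref{exa:amplifier}, we have $0\le U\le H/16$ and $U(0)=0$. For admissible $j$, the following holds.
\begin{itemize}
\item[(i)] We have $G(1/4)\ge\Gamma\alpha^j/32$, and $G(w')-G(w)\ge4G(1/4)(w'-w)$ for $1/4\le w\le w'\le1$.
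\item[(ii)] We have $W_q(\mathbb D_w,\mathbb D_{w'})\le4z_j|w-w'|$ for $w,w'\in[1/4,1]$. In particular, $G$ is continuous on $[1/4,1]$.
\item[(iii)] Let $f\in C(\X)$ be nonnegative with $f=U$ on $\{u\le1/8\}$. Then $\sigma(\PP,f)=\sigma(\PP,U)$ for every $\PP$ supported on $[0,1/16]\mathbf e$.
\end{itemize}
\end{lem}

\begin{proof}
The bounds on $U$ follow from those on $r_0$. The law $\delta_0$ is within distance $\eps$ of $\PP_0(0)$, so $U(0)\le\alpha U(0)$ and $U(0)=0$.

(i) The function $\varphi_i(x):=\min\{u/z_i,1\}$ is $(1/z_i)$-Lipschitz. For $i\le j$, Lemma~\ref{lem:sigma}(i) yields
\begin{equation}\label{eq:phi}
\sigma(\PP_0(x),\varphi_i)\ge\frac{\min\{Lu+\eps,z_i\}-\eps}{z_i}\ge\Big(1-\frac\eps{z_i}\Big)\varphi_{i+1}(x).
\end{equation}
We have $r_0=\varphi_0/16$ and $\varphi_1\ge\varphi_0$. Hence
\[
\T(\Gamma\varphi_0)\ge\big(\tfrac1{16}+\alpha(1-16\eps)\Gamma\big)\varphi_0=\Gamma\varphi_0,
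\]
and so $U\ge\Gamma\varphi_0$. We now apply $U\ge\alpha\,\sigma(\PP_0(\cdot),U)$ and \eqref{eq:phi} a total of $j$ times. Since $\sum_{i<j}\eps/z_i\le\eps/((L-1)z_j)\le1/2$, we obtain
\[
U\ge\Gamma\alpha^j\prod_{i<j}\Big(1-\frac\eps{z_i}\Big)\varphi_j\ge\tfrac12\Gamma\alpha^j\varphi_j .
\]
Thus $G(1/4)\ge\frac12\Gamma\alpha^j(\frac18-\eps/z_j)\ge\Gamma\alpha^j/32$. The slope bound follows because $G(0)=0$ and $G$ is convex by Lemma~\ref{lem:sigma}(iii).

(ii) If $\zeta$ is uniform on $(0,1)$, then $z_j(1-\zeta/w)^+\mathbf e$ has law $\mathbb D_w$. This expression is $4z_j$-Lipschitz in $w\ge1/4$. The continuity of $G$ follows from Lemma~\ref{lem:sigma}(ii) and Proposition~\ref{prop:modulus}.

(iii) Let $(Z,Y)$ be a coupling with $Z\sim\PP$. Replace $Y$ by $0$ on the event $\{Y_1>1/8\}$. This increases none of $\|Z-Y\|$, $f(Y)$, and $U(Y)$. Both infima can therefore be restricted to laws on $\{u\le1/8\}$, where $f=U$.
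\end{proof}

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:modulus}}]
Let $\omega_0(s):=\sum_j\alpha^j\min\{1,L^js\}$, so that $\omega_0(s)=\min\{1,s\}+\alpha\omega_0(Ls)$. By Lemma~\ref{lem:sigma}(ii), the operator $\T$ preserves the closed set of functions with modulus $\omega_0$. Hence $V$ has modulus $\omega_0$.

Put $w:=(\eps/\sqrt d)^q$. For every $y\in\X$, the law $(1-w)\Ph(x,a)+w\delta_y$ belongs to $\mathcal P(x,a)$. Choosing for $y$ a minimizer of $V$ gives
\[
\max V\le1+\alpha\big((1-w)\max V+w\min V\big).
\]
Subtracting $\min V\ge\alpha\min V$ shows that $\max V-\min V\le S$. Thus $V$ has modulus $\omega$.

The first bound on $\omega$ follows from $\min\{1,y\}\le y^b$. For the second, let $s>0$ and let $j_0$ be the smallest $j$ with $L^js\ge1$. Recall that $\alpha=L^{-\beta}$. The terms with $j\ge j_0$ sum to $HL^{-j_0\beta}\le Hs^\beta$. The remaining terms, if any, form a geometric progression with ratio $\alpha L>1$ and last term $L^{(j_0-1)(1-\beta)}s\le s^\beta$.
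\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Phase $i$ uses at most $3m\ell/(\mu\nu_i^d)=n\alpha^i/H$ transitions, so at most $n$ are used in total. Since $\omega$ is subadditive, the function $f$ has modulus $\omega$ in every phase. It is determined by the earlier phases.

\emph{Step 1: The good event.} There are at most $n$ phases. Since $\nu_0^{-d}\le n$, each phase has at most $2n$ values of $\lambda$ and at most $n$ cubes per level. Fix a phase $i$, a value $\lambda\in\Lambda_k$, a cube $C$ of level $k$, and an action $a$. Let $N$ be the number of visits to $C\times\{a\}$ in this phase.

Apply Assumption~\ref{asm:cover} to every $m$-th transition. It shows that $N$ stochastically dominates a binomial variable with mean at least $2\ell(h_k/\nu_i)^d\ge2\ell$. By the Chernoff bound,
\begin{equation}\label{eq:count}
N\ge\ell\,(h_k/\nu_i)^d\ge\ell\,(s_kp_k/\nu_i)^d=\ell/p_k^2
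\end{equation}
except with probability $e^{-\ell/4}$.

Let $g:=f_\lambda-f_{\lambda_{k-1}}$. For $k\ge1$, Lemma~\ref{lem:transform}(i) gives $0\le g\le\omega(s_{k-1})\le2\omega(s_k)$. For $k=0$, we have $0\le g\le\max f-\min f\le\omega(s_0)$. Consider the variables $g(Y_t)-\E_{\Ph(X_t,a)}[g]$ at the successive visit times, continued by zeros after the last visit. They are martingale differences with conditional range at most $2\omega(s_k)$. By the Azuma--Hoeffding inequality and a union bound over the at most $n$ possible values of $N$,
\begin{equation}\label{eq:noise}
\Big|\sum_{\text{visits }t}\big(g(Y_t)-\E_{\Ph(X_t,a)}[g]\big)\Big|\le2\omega(s_k)\sqrt{N\ell}
\end{equation}
except with probability $2ne^{-2\ell}$. The probability that \eqref{eq:count} or \eqref{eq:noise} fails for some $(i,\lambda,C,a)$ is at most $6n^4|A|e^{-\ell/4}=\delta$. We work on the complementary event.

\emph{Step 2: One phase.} By Lemma~\ref{lem:transform}(ii), the function $g$ is Lipschitz with constant $2q\,\omega(s_k)/s_k$. For $x,X_t\in C$, we have $\|x-X_t\|\le2\sqrt d\,s_kp_k$. Assumption~\ref{asm:lip} therefore gives
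\[
\big|\E_{\Ph(X_t,a)}[g]-\E_{\Ph(x,a)}[g]\big|\le4qL\sqrt d\,\omega(s_k)p_k .
\]
At the end of the phase, $E(\lambda,C,a)$ is the average of $g(Y_t)$ over the visits. Together with \eqref{eq:count} and \eqref{eq:noise}, this shows that for all $(x,a)$,
\[
\big|E(\lambda,C_k(x),a)-\E_{\Ph(x,a)}[f_\lambda-f_{\lambda_{k-1}}]\big|\le(4qL\sqrt d+2)\,\omega(s_k)p_k .
\]
These expectations telescope, and $f_{\lambda_{-1}}=\min f$. The expression maximized in the definition of $Q_i$ is thus within $(4qL\sqrt d+2)\Delta(\nu_i)$ of $\E_{\Ph(x,a)}[f_\lambda]-\lambda\eps^q$.

Now apply Lemma~\ref{lem:transform}(iii) with $s=s_K$. If $s_K\ge\eps$, the maximality of $K$ forces $s_K<2\nu_i$, and so $p_K>1/2$. In all cases, the error in that lemma is at most $(2^q+2)\omega(s_K)p_K$. We conclude that
\begin{equation}\label{eq:phase}
\|Q_i-\B f\|_\infty\le C_0\Delta(\nu_i).
\end{equation}

\emph{Step 3: Propagation.} The map $g\mapsto\inf_y\{g(y)+\omega(\|\cdot-y\|)\}$ used in line~\ref{line:project} is nonexpansive in the supremum norm. It fixes $V$ by Proposition~\ref{prop:modulus}. With $e_i:=\|Q_i-Q^*\|_\infty$ and $e_{I+1}:=H$, inequality \eqref{eq:phase} therefore gives
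\[
e_i\le\alpha e_{i+1}+C_0\Delta(\nu_i).
\]
Directly from \eqref{eq:Delta},
\begin{equation}\label{eq:scaling}
\Delta(\nu')\le(\nu'/\nu)^\theta\Delta(\nu)\qquad\text{for }\nu\le\nu'\le1 .
\end{equation}
Hence $\Delta(\nu_i)\le\alpha^{-i/3}\Delta(\nu_0)$. Also $\alpha^{I+1}<\nu_0^d\le\nu_0^\theta\le\Delta(\nu_0)$. Since $1-\alpha^{2/3}\ge\frac23(1-\alpha)$, we obtain
\[
e_0\le\alpha^{I+1}H+\frac{C_0\Delta(\nu_0)}{1-\alpha^{2/3}}\le2C_0H\Delta(\nu_0).
\]
Finally, $V(x)-Q^*(x,\widehat\pi(x))\le2e_0$ for all $x$, so the bound for the policy follows from \eqref{eq:policy}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:minimax}}]
Put $\tau:=\max\{\eps,\bar\nu_n\}$. The condition $\alpha L^\theta<1$ is equivalent to $\beta>\theta$, and $\rho_n(\eps)=\bar\nu_n^\theta\max\{1,\tau^{\beta-\theta}\}$.

\emph{Upper bounds.} Independent uniform queries satisfy Assumption~\ref{asm:cover} with $m=1$ and $\mu=1/|A|$. Apply Theorem~\ref{thm:upper} with $\delta=1/4$. Then $\bar\nu_n\le\nu_0\le C\bar\nu_n$, and \eqref{eq:scaling} gives
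\[
\Delta(\nu_0)\le C\bar\nu_n^\theta\sum_{k\ge0:\ s_k\ge\tau/2}\omega(s_k)s_k^{-\theta}.
\]
If $\beta>\theta$, Proposition~\ref{prop:modulus} with $b\in(\theta,\min\{\beta,1\})$ shows that the sum is bounded. If $\beta\le\theta$, then $\omega(s)\le Cs^\beta$. The sum is then at most $C\tau^{\beta-\theta}$ for $\beta<\theta$, and at most $C\log(2/\tau)$ for $\beta=\theta$.

\emph{Lower bounds, Step 1: Solving Example~\ref{exa:signs}.} The function $\xi_v$ is $(2p/h)$-Lipschitz. By Lemma~\ref{lem:amplifier}(ii), the kernels of the actions $\pm1$ are Lipschitz with constant $8z_jp/h=1$. Hence Assumption~\ref{asm:lip} holds. Define
\[
g_{\pm1}(x):=\tfrac u2-\tfrac14+\alpha(1-\alpha)G\big(\tfrac12\pm\xi_v(x)\big),\qquad f:=\max\{(1-\alpha)U,\ g_{+1},\ g_{-1}\}.
\]
Both $(1-\alpha)U$ and $(1-\alpha)G$ take values in $[0,1/16]$. Therefore $0\le f\le5/16$, and $f=(1-\alpha)U$ on $\{u\le1/8\}$. Using Lemma~\ref{lem:amplifier}(iii) and $\alpha H=H-1$, we find
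\[
\B(\tfrac H2+f)(\cdot,0)=\tfrac H2+(1-\alpha)U,\qquad \B(\tfrac H2+f)(\cdot,\pm1)=\tfrac H2+g_{\pm1},
\]
while every other action gives at most $H/2-3/16$. Thus $V=H/2+f$, and these expressions are the values of $Q^*$.

At the center $x^i$, we have $\xi_v(x^i)=pv_i$ and $g_{\pm1}(x^i)\ge1/8$. By Lemma~\ref{lem:amplifier}(i), the action $v_i$ is better there than $-v_i$ by at least
\[
\mathsf g:=\tfrac14\,\alpha^{j+1}(1-\alpha)\Gamma p .
\]
It is better than all remaining actions by at least $1/16\ge\mathsf g$. Consequently, an estimate with $\|\widehat Q-Q^*\|_\infty<\mathsf g/2$ determines $v$. By \eqref{eq:policy}, so does a policy with $\|V-V^{\widehat\pi}\|_\infty<\mathsf g/2$.

\emph{Step 2: The cost of recovering all signs.} Suppose that a procedure with $n$ queries returns $\widehat v=v$ with probability at least $3/4$, for every $v$. Let $\mathbf P_v$ be the law of its transcript, and let $v^i$ be $v$ with the $i$-th sign flipped. Let $N_i$ be the number of queries in the interior of the $i$-th cube. The rewards do not depend on $v$, and for $|\xi|\le1/4$,
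\[
\operatorname{KL}(\mathbb D_{1/2+\xi}\,\|\,\mathbb D_{1/2-\xi})=2\xi\log\frac{1+2\xi}{1-2\xi}\le16\xi^2 .
\]
The chain rule gives $\operatorname{KL}(\mathbf P_v\|\mathbf P_{v^i})\le16p^2\E_v[N_i]$.

Now average over uniformly distributed $(v,i)$. The average divergence is at most $16p^2n/M$. The average of $\mathbf P_v(\widehat v=v)$ is at least $3/4$. The average of $\mathbf P_{v^i}(\widehat v=v)$ equals that of $\mathbf P_v(\widehat v=v^i)$, which is at most $1/M$ because these events are disjoint in $i$. Data processing and the joint convexity of the divergence yield
\begin{equation}\label{eq:fano}
\frac{16p^2n}{M}\ge\frac34\log M-\log2 .
\end{equation}

\emph{Step 3: Choice of scales.} Let $n\ge400$, and let $j$ be admissible with $z_j\ge\bar\nu_n/16$. Take $h:=\frac18z_j^{1-\theta}\bar\nu_n^\theta$. Then $h\le\min\{1/4,2z_j\}$ and $p=(\bar\nu_n/z_j)^\theta/64$. Moreover,
\[
\frac{16p^2n}{M}\le\frac{8^dh^{d+2}n}{4z_j^2}=\frac{\log n}{256},\qquad
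\log M\ge\theta\log\frac n{\log n}\ge\frac{\log n}6 .
\]
This contradicts \eqref{eq:fano}. Hence
\begin{equation}\label{eq:lower}
\min\{R_n(\eps),R_n^{\mathrm{pol}}(\eps)\}\ge\frac{\mathsf g}2=\frac{\alpha^{j+1}(1-\alpha)\Gamma}{512}\Big(\frac{\bar\nu_n}{z_j}\Big)^\theta .
\end{equation}
Since $\Gamma\ge1/16$, the choice $j=0$ gives the lower bound $c\,\bar\nu_n^\theta$. Next, put $\tau':=\max\{\eps/\eps_0,\bar\nu_n\}\le1$ and take the largest $j$ with $L^{-j}\ge\tau'$. This index satisfies both requirements above. Moreover $\alpha^j=L^{-j\beta}\ge(\tau')^\beta$ and $z_j\le L\tau'$. Then \eqref{eq:lower} gives
\begin{equation}\label{eq:lower2}
\min\{R_n(\eps),R_n^{\mathrm{pol}}(\eps)\}\ge\frac{\alpha(1-\alpha)\Gamma}{512L}\,(\tau')^{\beta-\theta}\,\bar\nu_n^\theta .
\end{equation}
As $\tau\le\tau'\le\tau/\eps_0$, the proof is complete.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:horizon}}]
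In this proof, constants depend only on $d,|A|,q$, and $L$.

(i) Partition $\X$ into cubes of side $h$. For each cube $C$ and action $a$, draw $N$ samples $Y_1^{C,a},\dots,Y_N^{C,a}$ at the center of $C$. Put $s:=\eps/2$, $\bar\lambda:=\omega(s)/s^q$, and $\Lambda:=\{j\bar\lambda/J:1\le j\le J\}$. For bounded $f$ and $x\in C$, define
\[
\widetilde\B f(x,a):=r(x,a)+\alpha\max_{\lambda\in\Lambda}\Big\{\frac1N\sum_{l=1}^Nf_\lambda(Y_l^{C,a})-\lambda\eps^q\Big\}.
\]
This operator is $\alpha$-Lipschitz. Hence $Q\mapsto\widetilde\B(\max_aQ(\cdot,a))$ has a unique bounded fixed point $\widehat Q$, and
\[
\|\widehat Q-Q^*\|_\infty\le H\|\widetilde\B V-\B V\|_\infty .
\]
The functions $V_\lambda$, $\lambda\in\Lambda$, are deterministic and have oscillation at most $S$. By Lemma~\ref{lem:transform}(ii), they are Lipschitz with constant $2qS/\eps$. Lemma~\ref{lem:transform}(iii) and Hoeffding's inequality give, with probability at least $3/4$,
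\[
\|\widetilde\B V-\B V\|_\infty\le\frac{2^qS}J+\frac{2qSL\sqrt d\,h}\eps+S\sqrt{\frac{\log(8J|A|h^{-d})}{2N}} .
\]
We have $S\le d^{q/2}S_*$. Each of the three terms is therefore at most $\eta/(3H)$ for suitable integers
\[
J\le C\frac{HS_*}\eta,\qquad \frac1h\le C\frac{HS_*}{\eps\eta},\qquad N\le C\Big(\frac{HS_*}\eta\Big)^2\log\frac{2H}{\eps\eta}.
\]
The number of queries is $|A|Nh^{-d}$, which proves (i).

(ii) For small $\eps$ and large $H$, the conditions of Example~\ref{exa:trap} hold. They imply $\alpha\ge1/2$, and hence $\alpha^H\ge1/4$. Since $\eps\ge e^{-H}$, the index $j$ is at most $H/\log L$, so $\alpha^j\ge4^{-1/\log L}$. Also $\Gamma\ge S_*/272$. By Lemma~\ref{lem:amplifier}(i),
\begin{equation}\label{eq:S0}
S_0\ge c\,S_* .
\end{equation}

\emph{Step 1: Regularity.} By Lemma~\ref{lem:amplifier}, the map $w(\cdot)$ is $(1/4)$-Lipschitz, and so $y\mapsto\mathbb D_{w(y)}$ is $z_j$-Lipschitz. The function $Z^-$ is $(2/b)$-Lipschitz, and $z_j<L\kappa\eps=b/4$. On $\{u\ge1/8\}$, the law $\PP_0(x)$ is constant, and both components of the exit kernel live on a segment of length $1/16$. The exit kernel thus has $W_1$-Lipschitz constant at most $4/16+1/2$ there. On $\{u\le1/8\}$, the constant is at most $L$. The rewards are $1$-Lipschitz. The stay kernel has Lipschitz constant at most
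\[
1+2\eps\operatorname{Lip}(\gamma)\le1+2\eps\gamma_0\Big(16+\frac1b\Big)\le1+\frac{2(1-\alpha)}\alpha\le1+\frac{L-1}2 .
\]

\emph{Step 2: The value function.} Define
\[
f(x):=\begin{cases}r(x,\mathrm{exit})+\alpha\,\sigma(\Ph(x,\mathrm{exit}),U)&\text{if }u\le3/8,\\ S_0Z(u)&\text{if }u\ge3/8.\end{cases}
\]
The two expressions agree at $u=3/8$. The function $f$ is continuous and nonnegative, and it equals $U$ on $\{u\le1/8\}$. By Lemma~\ref{lem:amplifier}(iii), $\B f(x,\mathrm{exit})$ equals $f(x)$ for $u\le3/8$ and equals $S_0Z^-(u)$ for $u\ge3/8$.

Under ``stay'', moving mass $1/2$ from $x^+$ to $x$ costs at most $\eps$. Hence, for every $g\in C(\X)$,
\begin{equation}\label{eq:stay}
\B g(x,\mathrm{stay})\le\alpha\big((1-\gamma(x))\,g(x)+\gamma(x)\,g(x^+)\big).
\end{equation}
For $u\le3/8$, we have $\gamma(x)=0$, and so $\B f(x,\mathrm{stay})\le f(x)$. For $u\ge3/8$, the definition of $\gamma_0$ gives
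\begin{equation}\label{eq:stay2}
\B f(x,\mathrm{stay})\le\alpha\big(f(x)+2\eps\gamma(x)S_0/b\big)\le f(x),
\end{equation}
and the second inequality is an equality for $u\ge1/2$.

Suppose now that $Z^-(u)<Z(u)$. Then $u\ge1/2$, and $u+2\eps$ lies in the same rising interval as $u$. The function $g(x):=S_0\min\{Z(u),(u-3/8)/b\}$ is $(S_0/b)$-Lipschitz. It satisfies $g\le f$ everywhere and $g=f$ on $\{u\ge1/2\}$. By Lemma~\ref{lem:sigma}(i),
\[
\sigma(\Ph(x,\mathrm{stay}),f)\ge f(x)+\big(\tfrac12+\gamma(x)\big)\frac{2\eps S_0}b-\frac{\eps S_0}b=f(x)+\frac{2\eps\gamma(x)S_0}b .
\]
So \eqref{eq:stay2} holds with equality at these points. Altogether $\T f=f$, that is, $V=f$.

\emph{Step 3: A local perturbation.} Let $0<p\le1/H$ and $h:=8\eps p/(L-1)$. Note that $p\le\gamma_0$ and $h\le b/4$. The set $\{x:Z(u)-Z^-(u)\ge1/8\}$ consists of at least $1/(8b)$ slabs of width $b/4$. It therefore contains $M\ge(2h)^{-d}/32$ cubes of side $h$ with disjoint interiors.

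Model $i$ is obtained by replacing $\gamma$ with $\gamma-p\psi_i\ge0$. This adds at most $4\eps p/h=(L-1)/2$ to the Lipschitz constant of the stay kernel, so Assumption~\ref{asm:lip} still holds. Let $V_i$ and $Q_i^*$ be the value functions of model $i$. Inequalities \eqref{eq:stay} and \eqref{eq:stay2} remain valid with $\gamma-p\psi_i$ in place of $\gamma$. Thus the Bellman operator of model $i$ maps $V$ below $V$, and $V_i\le V$.

At the center $x^i$, write $D:=V(x^i)-V_i(x^i)\ge0$ and $\gamma=\gamma(x^i)$. Then $Q_i^*(x^i,\mathrm{exit})\le V(x^i)-S_0/8$, and
\begin{align*}
Q_i^*(x^i,\mathrm{stay})&\le\alpha\Big((1-\gamma+p)\big(V(x^i)-D\big)+(\gamma-p)\big(V(x^i)+2\eps S_0/b\big)\Big)\\
&\le V(x^i)-\frac{\alpha pS_0}{2L\kappa}-\alpha(1-\gamma)D .
\end{align*}
One of these two $Q$-values equals $V(x^i)-D$. Moreover $1-\alpha(1-\gamma)\le(1+4L\kappa)/H$. Using \eqref{eq:S0} and $pH\le1$, we obtain
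\[
\|Q^*-Q_i^*\|_\infty\ge D\ge\min\Big\{\frac{S_0}8,\ \frac{\alpha pHS_0}{2L\kappa(1+4L\kappa)}\Big\}\ge c_1\,pHS_*
\]
for a constant $c_1>0$.

\emph{Step 4: Detection.} Choose $p:=3\eta/(c_1HS_*)$, which is at most $1/H$ for $\eta\le c_1/3$. Suppose that $\eta$ is achievable with $n$ samples. The event $\{\|\widehat Q-Q^*\|_\infty\le\eta\}$ then has probability at least $3/4$ in the unperturbed model, and at most $1/4$ in each model $i$. By Pinsker's inequality, the divergence from the transcript law of the unperturbed model to that of model $i$ is at least $1/2$.

A query contributes to this divergence only if it lies in the interior of the $i$-th cube. It then contributes at most $6p^2$, because the two Bernoulli parameters lie in $[1/2,3/4]$ and differ by at most $p$. For some $i$, the expected number of such queries in the unperturbed model is at most $n/M$. Hence
\[
n\ge\frac M{12p^2}\ge c\,\eps^{-d}p^{-(d+2)},
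\]
which proves (ii).

(iii) For $\eps=0$, we have $(1-\alpha)\Gamma=1/16$ and $\tau'=\bar\nu_n$. For large $H$, we have $\alpha\ge1/2$ and $\beta\le1$. Then \eqref{eq:lower2} gives $R_n(0)\ge c_2n^{-\beta/d}$ for all $n\ge400$, where $c_2:=2^{-14}/L$. Let $\eta<c_2/400$. Since $R_n(0)$ is nonincreasing in $n$, we get $N_0(\eta)>400$, and therefore $N_0(\eta)\ge(c_2/\eta)^{d/\beta}$. Finally, $\log(1/\alpha)\le1/(H-1)$ implies $1/\beta\ge(H-1)\log L$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:price}}]
The lower bound holds because $\PP^{\mathrm{true}}$ is an admissible choice for the adversary. Any two laws in $\mathcal P(x,a)$ are within distance $2\eps$ of each other. Proposition~\ref{prop:modulus} and Lemma~\ref{lem:sigma}(i) therefore give
\[
r(x,a)+\alpha\E_{\PP^{\mathrm{true}}(x,a)}[V]\le Q^*(x,a)+\alpha\omega(2\eps)\le V(x)+\alpha\omega(2\eps).
\]
Telescoping along any policy yields the upper bound.
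\end{proof}

\end{document}
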